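# The Limits of Time Expansion for Flows with Affine Capacities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We first state the continuous flow problem and its approximate version, and then describe how well it can be approximated. Time runs over $[-1,1]$. Any other interval can be brought to this one by a linear change of time, which multiplies all flow values by the same factor.

**Problem 1 (Continuous flow problem)**
A network is a directed graph $G=(V,E)$ with a source $s$, a sink $d$ and bounded integrable capacities $C_e\colon[-1,1]\to\mathbb R_{\ge0}$. For integrable functions $F_e$ on the edges and for $v\in V$, put

$$F_v(\tau)=\sum_{uv\in E}\int_{-1}^{\tau}F_{uv}-\sum_{vw\in E}\int_{-1}^{\tau}F_{vw}.$$

The task is to solve

$$\max F_d(1) \tag{1}$$

$$0\le F_e(\tau)\le C_e(\tau)\qquad \forall e\in E,\ \tau\in[-1,1] \tag{2}$$

$$F_v(\tau)\ge0\qquad \forall v\in V\setminus\{s,d\},\ \tau\in[-1,1] \tag{3}$$

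Thus edges are crossed instantly and storage is unlimited. A solution of (2) and (3) is a *flow*. Its value is $|F|=F_d(1)$, and $F^*$ is the supremum of these values.

**Problem 2 (Approximate affine flow problem)**
We are given a network in which every $C_e$ is an affine function of time, specified by rational numbers $C_e(\pm1)$ of at most $L$ bits. We are also given $\epsilon$, the reciprocal of a positive integer. The task is to find a number $X$ with $|X-F^*|\le\epsilon F^*$.

Gyimesi [9] divides a time interval of length $T$ into $n$ equal parts and builds two time expanded graphs. Their maximum flow values satisfy $G_1(n)\le F^*\le G_2(n)$ and differ by at most $|E|\cdot P\cdot T/n$, where $P$ bounds the capacities. For these two graphs the bound is almost exact: on a path of $m\le n$ edges of constant capacity $P$, the lower one loses $(m-1)PT/n$.

We ask how much can be gained by other grids, other shapes of flows, or entirely different algorithms. For affine capacities we answer all three questions.

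- **Grids (Theorem 1).** For concave, and in particular affine, capacities, a Chebyshev-type grid with $n$ intervals determines $F^*$ within the factor $\cos^2\frac{\pi}{2n+2}$, whatever the size of the network. It also gives a piecewise linear flow with this guarantee. No grid chosen independently of the network gives a better factor for the upper graph.
- **Flows (Theorem 3).** For every $\delta>0$ there are affine networks with $O_\delta(\log n)$ vertices in which every flow with at most $n$ monotone pieces per edge has relative error $\Omega_\delta(n^{-2-\delta})$. So flows on adaptive grids, or with polynomial pieces of any fixed degree, cannot beat the exponent $2$ in the worst case.
- **Algorithms (Theorem 4).** Problem 2 can be solved in time $(|E|/\sqrt\epsilon)^{1+o(1)}L^{O(1)}$. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $2^{o(|V|)}L^{O(1)}\epsilon^{-1/2+\delta}$ for any $\delta>0$.

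The last two statements are the main results. They hold even for acyclic graphs in which only the edges leaving $s$ change capacity.

The model and its maximum flow – minimum cut theorem are due to Anderson, Nash and Philpott [1]. Piecewise constant capacities can be handled exactly in polynomial time [13, 7]; see Chawla and Sheridan [6] for a recent treatment by condensed time expanded graphs. For continuous linear programs, two-sided and adaptive discretizations were developed in [15, 14, 10], and polynomial approximations in [3]. Fleischer and Sethuraman [8] used a nonuniform grid to approximate holding costs. Bach [2] obtained second-order additive error for grid methods in smooth submodular minimization with order constraints, a relative of our cut problem.

The closest lower bounds we know are those of Bläsius, Feilhauer and Westenfelder [4]. They prove weak NP-hardness and construct networks whose maximum flows change exponentially often. Their constructions use traversal times, forbid storage, and concern exact solutions. We work without traversal times, allow storage, and determine the exponent of approximation. The idea of repeatedly folding an interval comes from Telgarsky [16], and its relation to the square function from Yarotsky [17], both in the setting of neural networks.

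# 2 Concave flow problem

This chapter treats concave capacities. We find the best grid for the upper time expanded graph. This gives the upper bounds that are matched in the next chapter.

## 2.1 Definitions

**Definition 1.** A *cut* is a vector $t\in[-1,1]^V$ with $t_s=-1$ and $t_d=1$. Here $t_v$ is the time when $v$ joins the source side. The size of the cut is

$$cap(t)=\sum_{uv\in E,\ t_u<t_v}\int_{t_u}^{t_v}C_{uv}.$$

**Lemma 1**
For every flow $F$ and every cut $t$,

$$cap(t)-|F|=\sum_{v\ne s,d}F_v(t_v)+\sum_{\substack{uv\in E\\ t_u<t_v}}\int_{t_u}^{t_v}(C_{uv}-F_{uv})+\sum_{\substack{uv\in E\\ t_v<t_u}}\int_{t_v}^{t_u}F_{uv}. \tag{4}$$

All summands on the right are nonnegative, so $F^*\le cap(t)$.

*Proof.* Grouping by edges gives $\sum_{v\in V}F_v(t_v)=\sum_{uv\in E}\int_{t_u}^{t_v}F_{uv}$, with signed integrals. On the left, $s$ contributes $0$ and $d$ contributes $|F|$. Subtract both sides from $cap(t)$ and rearrange. $\square$

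## 2.2 Time expanded graph

A *grid* $\psi$ is a sequence $-1=\psi_0<\dots<\psi_n=1$. The graph $G^{TEG}(\psi)$ has vertices $(v,i)$ for $v\in V$ and $1\le i\le n$. There is an edge of infinite capacity from $(v,i)$ to $(v,i+1)$ for $i<n$. For $e=uv\in E$ there is an edge from $(u,i)$ to $(v,i)$ of capacity

$$K_e(i)=\int_{\psi_{i-1}}^{\psi_i}C_e.$$

We write $G_2(\psi)$ for the maximum static flow value from $(s,1)$ to $(d,n)$. On the uniform grid it equals the number $G_2(n)$ of [9].

The finite static cuts have source sides $\{(v,i):t_v\le\psi_{i-1}\}$, where $t$ is a cut with all coordinates on the grid. Their size is $cap(t)$. Therefore

$$G_2(\psi)=\min\{cap(t): t_v\in\{\psi_0,\dots,\psi_n\}\ \forall v\in V\}\ \ge F^*. \tag{5}$$

Let $\alpha=\pi/(n+1)$, and define

$$\psi^*_i=-\frac{\cos\big((i+\frac12)\alpha\big)}{\cos(\alpha/2)}\quad(0\le i\le n),\qquad \lambda_n=\cos^2\frac\alpha2 .$$

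The $i$th interval of $\psi^*$ has midpoint $\theta_i=-\cos i\alpha$ and length $h_i=2\sin(i\alpha)\tan(\alpha/2)$. With $\theta_0=-1$ and $\theta_{n+1}=1$, we have

$$\frac{\theta_{i+1}-\theta_{i-1}}2=\sin(i\alpha)\sin\alpha=\lambda_nh_i\qquad(1\le i\le n). \tag{6}$$

As an example, take $n=1$ and the path $s\to v\to d$ with capacities $1+\tau$ and $1-\tau$. Then $G_2(\psi^*)=2$ and $\lambda_1=1/2$. Sending $1-|\tau|$ on both edges gives the optimal value $1$.

**Theorem 1**

(a) If all capacities are concave, then

$$\lambda_nG_2(\psi^*)\le F^*\le G_2(\psi^*).$$

Moreover, there is a flow of value $\lambda_nG_2(\psi^*)$ with $n+1$ linear pieces on every edge.

(b) For every grid $\psi$ with $n$ intervals there is a path of two edges with affine capacities such that $0<F^*\le\lambda_nG_2(\psi)$.

*Proof.*

- *Part (a).* The upper bound is (5). Take a maximum static flow in $G^{TEG}(\psi^*)$, and let $f_e(i)$ be its value on the $i$th copy of $e$. Let $\varphi_i$ be the piecewise linear function with nodes $\theta_0,\dots,\theta_{n+1}$ that is $1$ at $\theta_i$ and $0$ at the other nodes. Put

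  $$F_e=\sum_{i=1}^n\frac{f_e(i)}{h_i}\,\varphi_i .$$

  The mean of a concave function on an interval is at most its value at the midpoint. Hence $F_e(\theta_i)\le K_e(i)/h_i\le C_e(\theta_i)$ for $1\le i\le n$. Also $F_e(\pm1)=0$. Concavity now gives (2) between the nodes.

  By (6), the integral of $\varphi_i$ is $\lambda_nh_i$. Let $B_i(\tau)=\frac1{\lambda_nh_i}\int_{-1}^\tau\varphi_i$. We claim that $B_i\ge B_{i+1}$. Before $\theta_i$ we have $B_{i+1}=0$, and after $\theta_{i+1}$ we have $B_i=1$. At $\tau=\theta_i+\mu(\theta_{i+1}-\theta_i)$ with $0\le\mu\le1$, comparing triangle areas gives

  $$B_i(\tau)\ge1-(1-\mu)^2\ge\mu^2\ge B_{i+1}(\tau).$$

  Let $y_v(i)$ be the net static inflow of $v$ along the copies of the edges of $G$ in layers $1,\dots,i$. For $v\ne s,d$, conservation gives $y_v(i)\ge0$ and $y_v(0)=y_v(n)=0$. Therefore

  $$F_v=\lambda_n\sum_{i=1}^n\big(y_v(i)-y_v(i-1)\big)B_i=\lambda_n\sum_{i=1}^{n-1}y_v(i)(B_i-B_{i+1})\ge0 .$$

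  This proves (3). The value is $F_d(1)=\lambda_ny_d(n)=\lambda_nG_2(\psi^*)$.

- *Part (b).* Take the smallest $i\ge1$ with $\psi_i\ge\psi_i^*$. Then $[\psi_{i-1},\psi_i]$ contains $[\psi^*_{i-1},\psi^*_i]$. Let $\theta$ be the midpoint of the former interval and $h$ its length. Give the path $s\to v\to d$ the capacities $\frac{1+\tau}{1+\theta}$ and $\frac{1-\tau}{1-\theta}$. Then

  $$cap(t)=1+\frac{(t_v-\theta)^2}{1-\theta^2}.$$

  Sending the minimum of the two capacities gives value $1$, so $F^*=1$. By (5),

  $$G_2(\psi)=1+\frac{h/2}{1+\theta}\cdot\frac{h/2}{1-\theta}.$$

  Neither fraction increases when the interval is replaced by a subinterval. Consequently

  $$G_2(\psi)\ge1+\frac{(h_i/2)^2}{1-\theta_i^2}=1+\tan^2\frac\alpha2=\frac1{\lambda_n}. \qquad\square$$

Since $\lambda_n\to1$, Lemma 1, (5) and part (a) give the concave case of the theorem of [1]:

$$F^*=\min_t cap(t). \tag{7}$$

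## 2.3 Approximation algorithm

**Corollary 1**
Problem 2 can be solved deterministically in time $(|E|/\sqrt\epsilon)^{1+o(1)}L^{O(1)}$.

*Proof.* For $n=\lceil2/\sqrt\epsilon\rceil$ we have $1/\lambda_n\le1+4/(n+1)^2\le1+\epsilon$. Every nonzero $K_e(i)=h_iC_e(\theta_i)$ is at least $2^{-L}n^{-O(1)}$. So these numbers can be rounded down, with relative error at most $\epsilon$, to fixed-point numbers of $O(L+\log n)$ bits. The maximum static flow value is then between $(1-\epsilon)F^*$ and $(1+\epsilon)F^*$.

By [5], a maximum flow on $m$ edges with integer capacities at most $U$ can be found deterministically in time $m^{1+o(1)}\log^{O(1)}U$. We replace the infinite capacities by the sum of the finite ones and apply this with $m=O(|E|n)$. $\square$

# 3 Affine flow problem

This chapter contains the two lower bounds. By (7), we may design a network through its cut function. We show that $O(k)$ vertices suffice to distinguish $2^k$ time intervals, with differences in cut size of relative order almost $4^{-k}$.

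## 3.1 Definitions

**Definition 2.** A network is *basic* if it is simple and acyclic, the edges leaving $s$ have affine capacities, and all other capacities are constant.

Fix an integer $b\ge2$ and a positive multiple $k$ of $b$. Put

$$\gamma=\frac1b,\qquad \rho=\frac{1-\gamma}2,\qquad r_j=\rho^j,\qquad \eta=\frac{\log_2(4800b^2)}b .$$

Note that $\eta\to0$ as $b\to\infty$. We write $x^+=\max(x,0)$, and define functions on $\mathbb R$ by

$$z_0(\tau)=\tau,\qquad z_{j+1}(\tau)=|z_j(\tau)|-(1-\rho)r_j .$$

They are continuous and piecewise linear with slopes $\pm1$. The definition gives

$$|z_{j+1}|-r_{j+1}=\max\big(|z_j|-r_j,\ \gamma r_j-|z_j|\big), \tag{8}$$

and induction on $l$ gives

$$z_{i+l}(\tau)=r_i\,z_l\big(z_i(\tau)/r_i\big). \tag{9}$$

**Definition 3.** The *cells of level $j$* are the components of the set $\{\tau:|z_j(\tau)|\le r_j\}$. If $I$ is a cell of level $k$, then $I_j$ denotes the cell of level $j\le k$ containing it.

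The only cell of level $0$ is $[-1,1]$. By (8), removing the part $|z_j|<\gamma r_j$ from a cell of level $j$ leaves two cells of level $j+1$. On these two cells, $z_{j+1}$ has opposite slopes. Two facts follow by induction.

- There are $2^j$ cells of level $j$, and $z_j$ maps each of them isometrically onto $[-r_j,r_j]$.
- Every vector in $\{-1,1\}^k$ is the vector of slopes of $(z_1,\dots,z_k)$ on exactly one cell of level $k$.

**Definition 4.** For $0\le j\le k$, the *terms of level $j$* are the four functions

$$r_jz_j,\qquad -r_jz_j,\qquad Q_j=z_j^2,\qquad N_j=-z_j^2+\big((|z_j|-r_j)^+\big)^2 .$$

An *expression* in variables $x_1,\dots,x_\nu\in[-1,1]$ is a rational constant plus a positive rational combination of distances $|x_u-x_v|$ and of terms applied to single variables. Its *weight* is the sum of the coefficients, not counting the constant.

**Definition 5.** Let $I$ be a cell of level $k$. For a given expression, a point $x$ *fits* $I$ if $x_v\in I_j$ whenever a term of level $j$ is applied to $x_v$.

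An expression $\Psi(x,y)$ *simulates* $\Phi(x)$ if $\Psi(x,y)\ge\Phi(x)$ everywhere and, for every $I$, each $x$ fitting $I$ extends to a point $(x,y)$ fitting $I$ with $\Psi(x,y)=\Phi(x)$.

Simulation is transitive. Below, "const" denotes a rational number that does not depend on the variables or on $I$.

## 3.2 Construction of the network

We need two lemmas. The first will let us remove $b$ levels of convex terms at once, with a cost in weight that does not depend on $b$.

Let $Z_l$ be the set of zeros of $z_l$, that is, the midpoints of the cells of level $l$. A point of $Z_l$ lies in no cell of higher level, so these sets are disjoint.

**Lemma 2**
For $l\ge1$ there are rational numbers $\beta_{l,a}\ge0$ with $\sum_a\beta_{l,a}\le2$ such that, for all real $\tau$,

$$z_l(\tau)^2=\tau^2-\sum_{a\in Z_0\cup\dots\cup Z_{l-1}}\beta_{l,a}|\tau-a|+\text{const}.$$

*Proof.* We first show that $|z_l(\tau)|=\operatorname{dist}(\tau,Z_l)$. This is clear for $l=0$. If it holds for $l$, then (9) with $i=1$ gives

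$$|z_{l+1}(\tau)|=\operatorname{dist}\big(|\tau|,\ 1-\rho+\rho Z_l\big).$$

The set on the right consists of positive numbers. So this is the distance of $\tau$ from the union of that set and its negative, and this union is the zero set $Z_{l+1}$.

It follows that $z_l(\tau)^2-\tau^2=\min_{c\in Z_l}(c^2-2c\tau)$. This function is concave and piecewise linear, and its extreme slopes are $\pm2\max Z_l$. It can have a breakpoint only where $z_l$ is not differentiable, hence only in $Z_0\cup\dots\cup Z_{l-1}$. Let $\beta_{l,a}$ be half the drop in slope at $a$. Then the formula holds, and $\sum_a\beta_{l,a}=2\max Z_l\le2$. $\square$

The second lemma bounds a negative absolute value by terms and distances with positive coefficients.

**Lemma 3**
For $a\in[-1,1]$, define

$$\begin{aligned}\Gamma_a(u,p,q)=6N_0(u)+\tfrac{31}4&+\left(11-\tfrac43a\right)\left(p^2-\tfrac32p+\tfrac12|u-p|\right)\\&+\left(11+\tfrac43a\right)\left(q^2+\tfrac32q+\tfrac12|u-q|\right).\end{aligned}$$

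Then $\Gamma_a(u,p,q)\ge-|u-a|$ for all real $u,p,q$. Equality holds at $(1,1,-\frac12)$ and at $(-1,\frac12,-1)$.

*Proof.* The substitution $(a,u,p,q)\mapsto(-a,-u,-q,-p)$ changes neither side, so assume $u\ge0$. The best $q$ is then $-\frac12$, and the best $p$ is the point of $[\frac12,1]$ nearest to $u$. Substituting these values gives

$$\min_{p,q}\Gamma_a(u,p,q)=\begin{cases}\frac94-6u^2+\frac43au, & 0\le u\le\frac12,\\[2pt] a-u+\left(5-\frac43a\right)(1-u)^2, & \frac12\le u\le1,\\[2pt] a-u, & u\ge1.\end{cases}$$

The first line is at least $\frac94-\frac32-\frac23>0$. The other two are at least $a-u\ge-|u-a|$, with equality at $u=1$. $\square$

**Theorem 2**
Let $\Phi$ be an expression in $x_1,\dots,x_\nu$ of weight at most $W$. There are a rational number $R$ and a basic network with at most $\nu+2^{b+1}k+2$ vertices, including internal vertices $1,\dots,\nu$, such that:

(a) $F^*\ge R+\min\Phi$.

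(b) If $x$ fits a cell of level $k$, then some cut $t$ has $t_v=x_v$ for $1\le v\le\nu$ and $cap(t)=R+\Phi(x)$.

(c) $F^*\le4W\,2^{(2+\eta)k}\,r_k^2$.

(d) If $u<v$ and $|x_u-x_v|$ has coefficient $w>0$ in $\Phi$, then $uv$ is an edge of capacity $2w$.

For fixed $b$, the network and $R$ can be computed in time polynomial in $k$ and the length of $\Phi$.

An expression with only terms of level $0$ is, up to a constant, the cut function of a basic network. So we have to remove the higher levels. The difficulty is the growth of the weight, since a fixed factor per level would spoil the exponent $2$ in (c). We lower the terms $N_j$ one level at a time, but the only by-products are distances and terms $Q_j$, so these costs add rather than multiply. Then we lower the terms $Q_j$ by a whole block of levels.

*Proof.* We perform one round for each $i=k-b,k-2b,\dots,0$. At the start of the round, all terms have level at most $i+b$. At its end, they have level at most $i$.

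Each replacement below substitutes a pointwise upper bound for a term. To see that it is a simulation, we fix $I$ and a point fitting $I$, and give values of the new variables for which equality holds. These values depend only on $I$. This is why all terms can share the same new variables.

- *Step 1: the linear terms.*

  For $j\ge1$, squaring $|z_{j-1}|=z_j+(1-\rho)r_{j-1}$ gives

  $$r_jz_j=\mu(Q_{j-1}-Q_j)+\text{const},\qquad \mu=\frac{\rho}{2(1-\rho)}\le\frac12 .$$

  Also $-Q_j\le N_j$, with equality on the cells of level $j$. Hence

  $$r_jz_j\le\mu(Q_{j-1}+N_j)+\text{const},\qquad -r_jz_j\le\mu(Q_j+N_{j-1})+\text{const},$$

  with equality on $I_j\subseteq I_{j-1}$. We use these bounds to replace all linear terms of level greater than $i$. The weight does not increase.

- *Step 2: the terms $N_j$.*

  At most one argument of the maximum in (8) is positive, and $2(1-\rho)=1+\gamma$. It follows that $N_{j+1}=N_j+g_j+\text{const}$, where

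  $$g_j=(1+\gamma)r_j|z_j|+\big((\gamma r_j-|z_j|)^+\big)^2 .$$

  As a function of $|z_j|$, this has derivative between $(1-\gamma)r_j$ and $(1+\gamma)r_j$. So $g_j$ is Lipschitz with constant $(1+\gamma)r_j$. Moreover,

  $$\tfrac{b+1}2\big(Q_j+\gamma^2r_j^2\big)-g_j=\tfrac{b+1}2\big(|z_j|-\gamma r_j\big)^2-\big((\gamma r_j-|z_j|)^+\big)^2\ge0 .$$

  Combining these facts, for all $x$ and $m$ we get

  $$N_{j+1}(x)\le N_j(x)+(1+\gamma)r_j|x-m|+\tfrac{b+1}2Q_j(m)+\text{const}. \tag{10}$$

  On $I_{j+1}$, the function $g_j$ is linear with slope $\pm(1+\gamma)r_j$. Therefore equality holds in (10) if $x\in I_{j+1}$ and $m$ is the endpoint of $I_{j+1}$ with $|z_j(m)|=\gamma r_j$. This $m$ lies in $I_j$, so the extended point fits $I$.

  For $j=i+b-1,\dots,i$, in this order, we introduce one variable $m_j$ and replace all terms $N_{j+1}$ by (10). Each term descends at most $b$ times. Each descent adds at most $\frac32+\frac{b+1}2$ times its coefficient to the weight. The weight thus grows by a factor of at most $1+b(b+4)/2\le2b^2$.

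- *Step 3: the terms $Q_j$.*

  Write $\bar x=z_i(x)/r_i$. For $1\le l\le b$, Lemma 2 and (9) give

  $$Q_{i+l}(x)=Q_i(x)-\sum_{a\in Z_0\cup\dots\cup Z_{l-1}}\beta_{l,a}\,r_i^2|\bar x-a|+\text{const}. \tag{11}$$

  Introduce variables $u_a,p_a,q_a$ for each of the $2^b-1$ points $a\in Z_0\cup\dots\cup Z_{b-1}$. By the triangle inequality and Lemma 3,

  $$-|\bar x-a|\le|\bar x-\bar u_a|-|\bar u_a-a|\le|\bar x-\bar u_a|+\Gamma_a(\bar u_a,\bar p_a,\bar q_a). \tag{12}$$

  We have $r_i|\bar x-\bar y|\le|x-y|$, with equality for $x,y\in I_i$. Multiplying (12) by $r_i^2$ therefore gives

  $$\begin{aligned}-r_i^2|\bar x-a|\le{}&r_i|x-u_a|+6N_i(u_a)+\tfrac{31}4r_i^2\\&+\left(11-\tfrac43a\right)\left(Q_i(p_a)-\tfrac32r_iz_i(p_a)+\tfrac12r_i|u_a-p_a|\right)\\&+\left(11+\tfrac43a\right)\left(Q_i(q_a)+\tfrac32r_iz_i(q_a)+\tfrac12r_i|u_a-q_a|\right).\end{aligned} \tag{13}$$

  The right side has only terms of level $i$, and its weight is at most $1+6+22\cdot3=73$. We replace all terms $Q_{i+l}$ using (11) and (13). The weight grows by a factor of at most $1+2\cdot73=147$.

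  To check equality, let $a\in Z_{l'}$ with $l'<b$. If $\bar x=a$, then $z_{i+l'}(x)=0$ by (9), so $x\notin I_{i+l'+1}$. Hence $\bar x-a$ has constant sign on $I_{i+l'+1}$. Choose $u_a,p_a,q_a\in I_i$ such that $(\bar u_a,\bar p_a,\bar q_a)$ is $(1,1,-\frac12)$ if this sign is positive, and $(-1,\frac12,-1)$ otherwise. The extended point fits $I$.

  The point $a$ occurs in (11) only if $l>l'$. In that case $x\in I_{i+l}\subseteq I_{i+l'+1}$, so $\bar x$ lies between $a$ and $\bar u_a$. Thus (12) and (13) hold with equality.

- *The network.*

  A round adds $b+3(2^b-1)\le2^{b+1}b$ variables and multiplies the weight by at most $300b^2$. After $k/b$ rounds we have an expression $\Psi$ that simulates $\Phi$ and has only terms of level $0$. It has at most $\nu+2^{b+1}k$ variables, and weight at most $W'=W(300b^2)^{k/b}$. We number the new variables after the old ones.

  On $[-1,1]$, the terms of level $0$ are $\pm\tau$ and $\pm\tau^2$. For $u<v$, write $|x_u-x_v|=2(x_v-x_u)^++x_u-x_v$. Then

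  $$\Psi=\sum_vA_v(x_v)+\sum_{u<v}2w_{uv}(x_v-x_u)^++\text{const},$$

  where $w_{uv}$ is the coefficient of $|x_u-x_v|$ and each $A_v$ is a polynomial of degree at most $2$. The numbers $U_v=\max_{[-1,1]}|A_v'|$ satisfy $\sum_vU_v\le2W'$.

  Take $s$, $d$ and one vertex for each variable, with capacities

  $$C_{sv}(\tau)=U_v+A_v'(\tau),\qquad C_{vd}=U_v,\qquad C_{uv}=2w_{uv}\quad(u<v).$$

  This is a basic network. The edges $sv$ and $vd$ together contribute $2U_v+A_v(t_v)-A_v(-1)$ to a cut $t$. Hence $cap(t)=R+\Psi(t)$ for a constant $R$. Now (a) and (b) follow from (7) and Definition 5. Every added distance involves a new variable, which gives (d).

  The cut with $t_v=-1$ for all $v\neq d$ shows that $F^*\le2\sum_vU_v\le4W'$. Since $(1-1/b)^b\ge1/4$, we have $r_k^2\ge4^{-k}16^{-k/b}$. Thus

  $$F^*/r_k^2\le4W\cdot4^k(4800b^2)^{k/b}=4W\,2^{(2+\eta)k},$$

  which is (c).

  Finally, there are $O(k)$ replacement passes, and we collect like terms after each. For fixed $b$, the multipliers in a pass are rationals of $O(k)$ bits with a common denominator of $O(k)$ bits. So the computation takes polynomial time. $\square$

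## 3.3 Lower bound for flows

We say that a function has *at most $n$ monotone pieces* if $[-1,1]$ can be divided into at most $n$ intervals on each of which it is monotone. A function made of $n$ polynomial pieces of degree at most $D\ge1$ has at most $nD$ monotone pieces.

For $n\ge2$, Theorem 1 gives every affine network a flow with $n$ linear pieces per edge and relative error at most $\sin^2\frac{\pi}{2n}\le\frac{\pi^2}{4n^2}$. The next theorem shows, without any complexity assumption, that this exponent is the best possible.

**Theorem 3**
For every $\delta>0$ there are $c,c'>0$ with the following property. For every $n\ge2$ there is a basic network with at most $c'\log n$ vertices and $F^*>0$, and an edge $e$ in it, such that

$$|F|\le\big(1-c\,n^{-2-\delta}\big)F^*$$

for every flow $F$ in which $F_e$ has at most $n$ monotone pieces.

*Proof.* Choose $b$ with $\eta\le\delta$. Let $k$ be the least multiple of $b$ with $2^k\ge4n$, so that $2^k\le2^{b+2}n$. Apply Theorem 2 to

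$$\Phi(x_1,x_2)=r_k|x_1-x_2|+r_kz_k(x_1)-r_kz_k(x_2),$$

which has weight at most $3$. Let $e$ be the edge from vertex $1$ to vertex $2$. Its capacity is $2r_k$.

Since $z_k$ is $1$-Lipschitz, $\Phi\ge0$. For a cell $I$ of level $k$, let $x_1$ and $x_2$ be its endpoints with $z_k(x_1)=-r_k$ and $z_k(x_2)=r_k$. This point fits $I$ and has $\Phi=0$. By (a) and (b), $F^*=R$ and the point extends to a minimum cut.

Apply (4) to this cut and keep only the summand of $e$. Every flow satisfies

$$F^*-|F|\ge\begin{cases}\int_I(2r_k-F_e), & \text{if } z_k \text{ increases on } I,\\[2pt] \int_IF_e, & \text{if } z_k \text{ decreases on } I.\end{cases}$$

Suppose that $F^*-|F|<2r_k^2$. The length of $I$ is $2r_k$, so the mean of $F_e$ on $I$ is above $r_k$ in the first case and below $r_k$ in the second. Each cell of level $k-1$ contains one cell of each kind. Hence $F_e-r_k$ takes both signs on each of $2^{k-1}\ge2n$ disjoint cells.

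In a division of $[-1,1]$ into at most $n$ intervals, at most $n-1$ of these cells contain a division point. So two of them lie in the same interval, and $F_e$ is not monotone there.

Consequently, if $F_e$ has at most $n$ monotone pieces, then (c) gives

$$F^*-|F|\ge2r_k^2\ge\tfrac16\,2^{-(2+\eta)k}F^*\ge\tfrac16\,\big(2^{b+2}n\big)^{-2-\delta}F^*.$$

The first inequality, applied to the zero flow, also shows that $F^*>0$. $\square$

## 3.4 Lower bound for algorithms

Theorem 3 leaves open whether the value can be approximated faster without writing down a flow. To exclude this, we use the following hypothesis and theorem.

- **SETH** [11]. For every $\xi>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $k$ variables cannot be decided deterministically in time $O(2^{(1-\xi)k})$.
- **Sparsification lemma** [12]. For every $w$ and $\xi>0$ there is a $K$ with the following property. In time $2^{\xi k}k^{O(1)}$, a $w$-CNF formula with $k$ variables can be written as a disjunction of at most $2^{\xi k}$ formulas in $w$-CNF on the same variables, each with at most $Kk$ clauses.

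**Theorem 4**
Assume SETH. For every $0<\delta<1/2$ there is a $c>0$ such that no deterministic algorithm solves Problem 2 on basic networks in time

$$O\big(2^{c|V|}\,L^{O(1)}\,\epsilon^{-1/2+\delta}\big).$$

*Proof.* Choose $b$ with $\eta\le\delta$. Consider a CNF formula with $k$ variables, $M\ge1$ occurrences of literals, and no empty clause. After adding fewer than $b$ unused variables, we may assume that $b$ divides $k$.

Apart from finitely many points, every time $\tau$ defines a truth assignment: the $j$th variable is true if $z_j'(\tau)=1$. For a literal $\ell$ of the $j$th variable, let $\sigma=1$ if $\ell$ is positive and $\sigma=-1$ otherwise. Put

$$\Delta_\ell(u,v)=\tfrac12\Big(|v-u|-\sigma\big(z_j(v)-z_j(u)\big)\Big).$$

This is always nonnegative. For $u\le v$, it is the measure of the set of times in $[u,v]$ at which $\ell$ is false.

Take two real variables $x$ and $y$. For each clause $\ell_1\vee\dots\vee\ell_m$, take its own variables $y_1,\dots,y_{m-1}$, and set $y_0=x$ and $y_m=y$. Define

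$$\Phi=r_k\Big(x-y+\sum_{\text{clauses}}\ \sum_{i=1}^m\Delta_{\ell_i}(y_{i-1},y_i)\Big). \tag{14}$$

Since $r_k\le r_j$, this is an expression of weight at most $2+\frac32M\le4M$. It has at most $M+2$ variables. Apply Theorem 2 to it.

- *If the formula is unsatisfiable, then $F^*\ge R$.*

  By (a), it suffices to show that $\Phi\ge0$. This is clear for $y\le x$, so let $x<y$. At almost every $\tau\in[x,y]$, some clause is false. Its sequence $y_0,\dots,y_m$ leads from $x$ to $y$, so $y_{i-1}\le\tau\le y_i$ for some $i$. The literal $\ell_i$ is false at $\tau$, so $\tau$ belongs to the set measured by $\Delta_{\ell_i}(y_{i-1},y_i)$. Thus the double sum in (14) is at least $y-x$.

- *If the formula is satisfiable, then $F^*\le R-2r_k^2$.*

  Let $I=[x,y]$ be the cell of level $k$ belonging to a satisfying assignment. In each clause choose a true literal $\ell_i$, and put $y_0=\dots=y_{i-1}=x$ and $y_i=\dots=y_m=y$. This point fits $I$, and every $\Delta$ vanishes. Hence $\Phi=-2r_k^2$, and the claim follows from (b).

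- *The running time.*

  Let $1/\epsilon=32M\cdot4^k(4800b^2)^{k/b}=32M\,2^{(2+\eta)k}$. By (c), $\epsilon F^*\le r_k^2/2$. So we can decide satisfiability by comparing an answer to Problem 2 with $R-r_k^2$. Also,

  $$\epsilon^{-1/2+\delta}\le\sqrt{32M}\;2^{(1-3\delta/2)k}.$$

  Put $\xi=\delta/4$, and take the corresponding $w$ from SETH. Sparsification reduces a $w$-CNF formula to at most $2^{\xi k}$ formulas with $M=O(k)$. Their networks have $L=k^{O(1)}$ and $|V|\le K'k$, where $K'$ depends only on $\delta$.

  Let $c=\delta/(2K')$. An algorithm as in the statement would decide the original formula in time

  $$2^{(\delta/4+\delta/2+1-3\delta/2)k}\,k^{O(1)}=O\big(2^{(1-\xi)k}\big),$$

  contradicting SETH. $\square$

For affine capacities, one static flow computation with $O(1/\sqrt\epsilon)$ layers thus has the best possible exponent of $1/\epsilon$. This holds unconditionally for the number of pieces of the flow, and under SETH among algorithms polynomial in the size of the network. We have not determined the best joint dependence of the running time on $|E|$ and $\epsilon$.

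## References

[1] E. J. Anderson, P. Nash, and A. B. Philpott. A class of continuous network flow problems. Mathematics of Operations Research, 7(4):501–514, 1982.

[2] F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. arXiv:1707.09157, 2017.

[3] D. Bampou and D. Kuhn. Polynomial approximations for continuous linear programs. SIAM Journal on Optimization, 22(2):628–648, 2012.

[4] T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. arXiv:2302.07657, 2023.

[5] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In Proceedings of FOCS, 2023.

[6] S. Chawla and K. Sheridan. Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277, 2026.

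[7] L. Fleischer. Universally maximum flow with piecewise-constant capacities. Networks, 38(3):115–125, 2001.

[8] L. Fleischer and J. Sethuraman. Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions. Mathematics of Operations Research, 30(4):916–938, 2005.

[9] P. Gyimesi. Time expanded flows. Manuscript, May 2026.

[10] S. M. Hashemi and E. Nasrabadi. On solving continuous-time dynamic network flows. Journal of Global Optimization, 53:497–524, 2012.

[11] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. Journal of Computer and System Sciences, 62(2):367–375, 2001.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 63(4):512–530, 2001.

[13] R. G. Ogier. Minimum-delay routing in continuous-time dynamic networks with piecewise-constant capacities. Networks, 18(4):303–318, 1988.

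[14] A. B. Philpott and M. Craddock. An adaptive discretization algorithm for a class of continuous network programs. Networks, 26(1):1–11, 1995.

[15] M. C. Pullan. An algorithm for a class of continuous linear programs. SIAM Journal on Control and Optimization, 31(6):1558–1577, 1993.

[16] M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

[17] D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 94:103–114, 2017.
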